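# Nearly tight lower bounds for valid inequalities, lifting and variable branching in the critical node problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The critical node problem asks for $K$ nodes of an $N$-node graph whose deletion disconnects as many node pairs as possible. We strengthen the branch and cut approach of Di Summa, Grosso and Locatelli in three ways at once. We add every linear inequality that is valid without the cardinality constraint, use level $r$ of the reformulation-linearization and semidefinite hierarchies, and allow $2^r$ subproblems obtained by branching on variables. For every $1\le r\le N$, we prove that the worst-case ratio between the resulting bound and the optimum lies between $\Omega\big((N/r)/\log^{14}(2N/r)\big)$ and $N/r$. The lower bound holds on bipartite graphs and needs no complexity assumption. We also give a polynomial-time $O(N/\log N)$-approximation, and show that under the Almost-Exponential Time Hypothesis no polynomial-time algorithm has ratio $N/2^{(\log N)^{3/4+\varepsilon}}$.

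**Keywords:** Critical Node Problem, Branch and Cut, Integrality Gap, Semidefinite Hierarchies, Inapproximability

## 1 Introduction

In the *critical node problem* (CNP) we are given an undirected graph $G=(V,E)$ with $N$ nodes and an integer $K$, and we delete at most $K$ nodes so as to disconnect the largest number of node pairs. An upper bound on this number certifies that a network withstands every attack on $K$ nodes. This paper studies how good such certificates can be when they come from branch and cut.

Arulselvan et al. [3] formalize the problem and give an integer model based on triangle inequalities. Di Summa, Grosso and Locatelli [9] use a model with one inequality per path. They tighten it with clique, cycle and neighborhood inequalities, all valid without the cardinality constraint, and then with the Reformulation-Linearization Technique (RLT) and a semidefinite constraint. Their work suggests two ways of going further: finding more facets, and using stronger lifted relaxations. Facets of a related polytope are studied by Andres et al. [2].

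Addis et al. [1] and Knop et al. [15] study the complexity of the CNP in terms of the number of pairs that *remain connected*. That objective vanishes exactly at vertex covers, so it admits no approximation factor unless P = NP. This says nothing about the maximization objective of [9]. For the latter we know of no earlier hierarchy lower bound or superconstant inapproximability result. For the related problem of flow interdiction, Chestnut and Zenklusen [7] derive hardness from Densest $k$-Subgraph.

The work closest to ours in technique is that of Bhaskara et al. [6]. Building on [12, 19, 21], they use random linear constraints to obtain polynomial gaps for Densest $k$-Subgraph in the Lasserre hierarchy. Gaps for its hypergraph version and for Minimum $p$-Union are given by Chlamtáč and Manurangsi [8] and by Rajendran [18].

We show that the two improvements suggested by [9] achieve little in the worst case, even together. Suppose that we use *all* linear inequalities valid without the cardinality constraint, lift the model to level $r$, and branch on variables until there are $2^r$ subproblems. There are bipartite graphs on which the resulting bound still allows 99% of all pairs to be disconnected, although only $O(rN\log^{14}(2N/r))$ pairs can be. The ratio is within a factor polylogarithmic in $N/r$ of the guarantee $N/r$, which level $r$ of RLT gives by itself. The result does not cover branching on general disjunctions, or arbitrary cuts of large support that depend on the cardinality constraint.

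Section 2 defines the relaxations and states the two bounds. Section 3 constructs the instances. Section 4 proves the lower bound, together with a version, for a different family of cuts, that covers the model of [3]. Section 5 turns to arbitrary polynomial-time algorithms, for which we give an approximation guarantee and a conditional hardness result. Two technical lemmas are proved in the Appendix.

## 2 Models and relaxations

We assume $V=\{1,\dots,N\}$, $N\ge2$ and $1\le K\le N$. As in [9], a pair that contains a deleted node counts as disconnected. The optimal value is denoted by OPT, and $\mathcal P(i,j)$ is the set of paths between $i$ and $j$. We write $\log$ for the logarithm in base 2, and $[\,\cdot\,]$ for the indicator of a condition.

Let $x_i$ indicate that $i$ is deleted, and let $y_{ij}=y_{ji}$ indicate that the pair $\{i,j\}$ is counted as disconnected. We use the quadratic model of [9], with binary $y$:

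$$
\begin{aligned}
\text{maximize}\quad&\sum_{i<j}y_{ij}&&&&(1)\\
\text{subject to}\quad&\sum_{i\in V}x_i=K&&&&(2)\\
&y_{ij}\le\sum_{h\in V(P)}x_h&&P\in\mathcal P(i,j),\ i<j&&(3)\\
&y_{ij}=x_i+x_j-x_ix_j&&ij\in E&&(4)\\
&x_i,\ y_{ij}\in\{0,1\}.&&&&(5)
\end{aligned}
$$

Let $\mathcal F$ be its feasible set, and let $\mathcal B$ be the larger set defined by (3)–(5). In [9], the path inequalities (3) are strengthened to

$$
y_{ij}\le\sum_{h\in V(P)}x_h-\sum_{hh'\in E(T)}x_hx_{h'},\tag{6}
$$

where $P\in\mathcal P(i,j)$ and $T$ is any tree with node set $V(P)$.

**Example 1** Let $G=K_{3,N-3}$, with $N\ge6$, and let $K=2$. Two deletions leave $G$ connected, so $\mathrm{OPT}=2N-3$. Call the three nodes of the first side hubs. Let $x$ and $X$ be the expectations of the deletion indicators and of their pairwise products when two random hubs are deleted. Set $y_{ij}=2/3$ on edges, $y_{ij}=1/3$ for two non-hubs, and $y_{ij}=0$ for two hubs.

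Every path meets a hub, and $X_{ij}=1/3$ for distinct hubs. Hence this point satisfies the RLT and semidefinite relaxations of [9], including (6) and the quadratic 4-cycle inequalities. Moreover, $(x,y)$ is the average of the origin and two points of $\mathcal B$ that delete all hubs, so no linear inequality valid for $\mathcal B$ cuts it off. Its value is $(N-3)(N+8)/6\ge (N/12)\,\mathrm{OPT}$.

This example disappears after a few branchings or liftings. We are interested in gaps that do not.

### 2.1 Schemes of order $r$

A *subproblem* $\sigma$ is a set of *fixings* $\zeta=\nu$, where $\zeta$ is one of the variables $x_i,y_{ij}$ and $\nu\in\{0,1\}$. Let $\mathcal B_\sigma$ and $\mathcal F_\sigma$ consist of the points of $\mathcal B$ and $\mathcal F$ that satisfy $\sigma$. We identify polynomials that agree on all binary vectors.

For an integer $r\ge1$, the following polynomials are *admissible* for $\sigma$:

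- **(A1)** every affine function that is nonnegative on $\mathcal B_\sigma$;
- **(A2)** the two functions $\pm(K-\sum_i x_i)$;
- **(A3)** every polynomial in at most $r+4$ variables that is nonnegative on $\mathcal F_\sigma$;
- **(A4)** the slack of every inequality (6).

The *level-$r$ relaxation* of $\sigma$ maximizes $\sum_{i<j}\Lambda(y_{ij})$ over the linear functionals $\Lambda$ on polynomials such that

$$
\Lambda(1)=1,\qquad \Lambda(gp^2)\ge0\quad\text{for all admissible $g$ and all $p$ with }\deg p\le r.\tag{7}
$$

This is the Lasserre construction [16] applied to (A1)–(A4). A product of variables and their complements equals its own square, so (7) also contains the level-$r$ RLT constraints [20]. With $X_{ij}=\Lambda(x_ix_j)$, level 1 already implies all the path-based relaxations and cuts of [9]. We do not require that (7) be efficiently solvable.

A *scheme of order $r$* is a binary tree with at most $2^r$ leaves in which each inner vertex branches on one variable. Its *bound* is the largest value of a level-$r$ relaxation at a leaf. The bound is at least OPT, because evaluation at an optimal solution is feasible at some leaf. A branch and cut run that produces such a tree, with relaxations no stronger than (7), cannot report a smaller upper bound.

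### 2.2 Strength of the schemes

**Proposition 1** *For $1\le r\le N$, the level-$r$ relaxation without branching has value at most $(N/r)\,\mathrm{OPT}$.*

*Proof.* The value is at most $\binom N2$, and any $K$ deletions disconnect at least $K(N-1)/2$ pairs. This settles the case $K\ge r$.

Assume $K<r$ and write $x^S=\prod_{i\in S}x_i$. Let $f$ be either 1 or a variable $y_{ij}$, and put $b_\ell=\sum_{|S|=\ell}\Lambda(fx^S)$. Multiplying (2) by $fx^S$ and summing over $|S|=\ell$ gives $(\ell+1)b_{\ell+1}=(K-\ell)b_\ell$ for $\ell\le K$. Thus $b_K=\Lambda(f)$ and $b_{K+1}=0$.

For $f=1$, this shows that the numbers $\Lambda(x^S)$ with $|S|=K$ form a probability distribution, and that $\Lambda(x^S)=0$ when $|S|=K+1$. For $f=y_{ij}$, it gives $\Lambda(y_{ij})=\sum_{|S|=K}\Lambda(y_{ij}x^S)$. Each term is at most $\Lambda(x^S)$. If a path in $\mathcal P(i,j)$ avoids $S$, multiplying (3) by $x^S$ shows that the term is at most 0. The objective is therefore at most the average value of the sets $S$, and so at most OPT. □

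The proof uses neither additional cuts nor semidefiniteness. Our main result shows that these, together with branching, improve the guarantee by at most a polylogarithmic factor.

**Proposition 2** *There is an absolute constant $C$ such that, for all $N\ge2$, $1\le r\le N$ and $0<\varepsilon<1$, some instance on a bipartite graph with $N$ nodes satisfies*

$$
\mathrm{OPT}\le C\varepsilon^{-15}\,rN\log^{14}(2N/r),
$$

*while every scheme of order $r$ has bound at least $(1-\varepsilon)\binom N2$.*

*Proof.* See Sections 3 and 4. □

Let $\Gamma(N,r)$ be the largest ratio, over instances with $N$ nodes, between the best bound of a scheme of order $r$ and OPT. Taking $\varepsilon=1/2$ gives the following.

**Corollary 3** *There is an absolute constant $c>0$ such that, for $1\le r\le N$,*

$$
\frac{c\,N/r}{\log^{14}(2N/r)}\ \le\ \Gamma(N,r)\ \le\ \frac Nr .
$$

Thus, to guarantee a ratio $\rho\ge1$, order $\lceil N/\rho\rceil$ is sufficient and order $\Omega(N/(\rho\log^{14}(2\rho)))$ is necessary. Trees of polynomial size with $O(\log N)$ levels of lifting leave a ratio $\Omega(N/\log^{15}N)$.

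## 3 Hard instances

The instances have a core of nodes that can usefully be deleted, and a large set of outer nodes. An integer solution can isolate very few outer nodes, while the relaxations behave as if almost all of them could be isolated.

### 3.1 From set families to graphs

Let $(A_v)_{v\in M}$ be a family of subsets of a set $\Omega$, with $|M|=m$, and let $1\le k<m$. Let $(L_w)_{w\in W}$ be lists of elements of $\Omega$. A list *misses* $M'\subseteq M$ if none of its entries belongs to $\bigcup_{v\in M'}A_v$.

The *associated instance* has node set $M\cup R\cup W$, where $R$ consists of $m$ new nodes. Each node of $R$ is adjacent to all of $M$. A node $w\in W$ is adjacent to $v\in M$ when $L_w$ has an entry in $A_v$. There are no other edges, so the graph is bipartite. We set $K=m-k$.

**Lemma 4** *Let $B$ be the largest number of lists that miss one $k$-element subset of $M$. Then $B(N-1)/2\le\mathrm{OPT}\le(m+B)N$.*

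*Proof.* Deleting $M\setminus M'$ isolates the nodes whose lists miss $M'$. This gives the first inequality.

After any $K$ deletions, a node of $R$ and some $k$-element set $M'\subseteq M$ survive. One component contains all surviving nodes of $M\cup R$, and all surviving nodes of $W$ whose lists do not miss $M'$. At most $K+B$ nodes lie outside it, and every disconnected pair contains one of them. □

### 3.2 A family defined by linear constraints

The family in this subsection is a variant of the one in [6]. Let $q$ be a power of two, at least a sufficiently large absolute constant $q_0$, and let $\mathbb F$ be the field with $q$ elements. Put

$$
d=5\log q,\qquad n=rq^9,\qquad k=nq^3,\qquad m=kq^2=rq^{14},\qquad D=20rq.\tag{8}
$$

We may assume $d\le q$. Fix distinct $\theta_1,\dots,\theta_d\in\mathbb F$ and let

$$
\mathcal C=\{(\alpha+\beta\theta_1,\dots,\alpha+\beta\theta_d):\alpha,\beta\in\mathbb F\}.
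$$

We use *unknowns* $u_a\in\mathbb F$ for $a\in I$, where $I$ is the disjoint union of sets $I_1,\dots,I_d$ of size $n$. An element $(a,\alpha)$ of $\Omega=I\times\mathbb F$ is a *literal*. It is *true* under $u\in\mathbb F^I$ if $u_a=\alpha$.

There are $k$ *blocks*. Block $b$ consists of one unknown $a(b,j)\in I_j$ for each $j$, and a shift $s_b\in\mathbb F^d$. Let $M_b=\{b\}\times\mathcal C$ and $M=\bigcup_bM_b$. For $v=(b,c)\in M$, define

$$
A_v=\{(a(b,j),\ s_{bj}+c_j):j=1,\dots,d\}.
$$

**Lemma 5** *The blocks can be chosen so that:*

*(a) any $\ell\le40D$ blocks contain at least $(d-7/5)\ell$ distinct unknowns;*

*(b) $|\bigcup_{v\in M'}A_v|>|\Omega|/4$ for every $k$-element set $M'\subseteq M$.*

*Proof.* See Section A.1. □

Fix such blocks. Let $\mathrm{sat}_b(u)$ be 1 if all literals of $A_v$ are true for some $v\in M_b$, and 0 otherwise. There is at most one such $v$.

If some $u$ satisfied all blocks, then $k$ of the sets would lie among its $|\Omega|/q$ true literals. Lemma 5(b) excludes this, but the next lemma shows that low-degree reasoning cannot exclude it. The *width* of a real function on $\mathbb F^I$ is the number of unknowns on which it depends. Let $\mathcal A_\ell$ be the linear span of the functions of width at most $\ell$.

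**Lemma 6** *There is a linear functional $\Psi$ on the real functions on $\mathbb F^I$ such that $\Psi(1)=1$ and, for all $f\in\mathcal A_D$ and all blocks $b$,*

$$
\Psi(f^2)\ge0,\qquad\Psi(f\,\mathrm{sat}_b)=\Psi(f).
$$

*Proof.* See Section A.2. □

### 3.3 Choice of the lists

We now amplify the difference between the fractions $1/4$ and $1/q$ by random sampling, in the spirit of randomized graph products [5]. Given $N,r,\varepsilon$, let

$$
t=\lceil4\ln(2N/r)\rceil,
$$

and let $q$ be the least power of two with $q\ge\max\{q_0,8t/\varepsilon\}$. Then $q=O(\varepsilon^{-1}\log(2N/r))$. For the estimate on OPT in Proposition 2, it therefore suffices to obtain $\mathrm{OPT}\le4mN/\varepsilon$.

If $m>\varepsilon N/8$, a star with $K=N$ proves the proposition, since its optimum is $\binom N2\le4mN/\varepsilon$. From now on we assume $m\le\varepsilon N/8$, and we take $|W|=N-2m\ge m$.

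**Lemma 7** *There are lists $(L_w)_{w\in W}$, each with at most $t$ entries, such that:*

*(a) at most $m$ lists miss any given $k$-element subset of $M$;*

*(b) for every $u\in\mathbb F^I$, the lists have at most $2t|W|/q$ true entries in total;*

*(c) every unknown that occurs in a list occurs in a block.*

*Proof.* Give each list $t$ independent uniform literals. By Lemma 5(b), a list misses a fixed $k$-element set with probability at most $(3/4)^t\le r/(2N)$. Thus (a) fails with probability at most

$$
2^m\binom Nm\Big(\frac r{2N}\Big)^m\le\Big(\frac{er}m\Big)^m<\frac13 .
$$

For fixed $u$, the number of true entries is binomial with mean $t|W|/q\ge nq^4$. By the Chernoff bound, (b) fails with probability at most $q^{dn}e^{-nq^4/3}<1/3$.

Choose lists that satisfy (a) and (b), and remove the entries whose unknown occurs in no block. These entries belong to no $A_v$, so both properties are preserved. □

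Our instance is the one associated with these sets and lists. By Lemma 4, it has $\mathrm{OPT}\le2mN$.

## 4 Proof of the lower bound

We express the variables of the model as functions of $u$ and then apply $\Psi$. For each node define a 0–1 function of $u$, meant to indicate that the node is deleted or isolated:

$$
\begin{aligned}
z_v&=[\text{some literal of $A_v$ is false}]&&v\in M,\\
z_w&=[\text{all entries of $L_w$ are false}]&&w\in W,\\
z_i&=0&&i\in R.
\end{aligned}
$$

These functions have width at most $q$, and they satisfy

$$
z_w\le z_v\quad(v\in M,\ w\in W,\ vw\in E),\qquad\qquad\sum_{v\in M_b}(1-z_v)=\mathrm{sat}_b.\tag{9}
$$

We call a 0–1 function of $u$ an *event*. Two consequences of Lemma 6 will be used repeatedly.

- **(F1)** If $\varphi\ge0$ has width at most $18rq$ and $f\in\mathcal A_{2rq}$, then $\Psi(\varphi f^2)\ge0$. Indeed, $\sqrt\varphi\,f\in\mathcal A_D$.
- **(F2)** If an event $H$ has width at most $D$ and $\Psi(H)=0$, then $\Psi(Hf)=0$ for all $f\in\mathcal A_D$. This follows from $H^2=H$ and the Cauchy–Schwarz inequality.

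### 4.1 Branching

A *substitution* assigns to each variable $\zeta$ an event $\hat\zeta$ of width at most $2q$, in such a way that:

- $\hat x_v=z_v$ for $v\in M$, and $\hat x_i=0$ for $i\notin M$;
- $\hat y_{ij}\le\max\{z_i,z_j\}$ for all pairs;
- $\hat y_{ww'}\ge z_w$ for $w<w'$ in $W$.

A polynomial $p$ then becomes a function $\hat p$ of $u$, and $\hat p\in\mathcal A_{2rq}$ if $\deg p\le r$. An event $H$ *forces* the fixing $\zeta=\nu$ if $\Psi(H\,[\hat\zeta\ne\nu])=0$.

**Lemma 8** *For every substitution and every scheme of order $r$, there are a leaf $\sigma$ and an event $J$ of width at most $2rq$ such that $\Psi(J)>0$ and $J$ forces all fixings of $\sigma$. The functional*

$$
\Lambda(p)=\Psi(J\hat p)/\Psi(J)
$$

*has objective value at least $(1-\varepsilon)\binom N2$. It satisfies (7) whenever $g$ is of type (A2) or (A4), is the slack of a path inequality, or equals $\pm(\zeta-\nu)$ for a fixing of $\sigma$.*

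*Proof.* *The leaf.* We use the halving argument familiar from tree-like resolution [4]. Start at the root with $J=1$. At a vertex that branches on $\zeta$, the numbers $\Psi(J\hat\zeta)$ and $\Psi(J(1-\hat\zeta))$ are nonnegative and have a positive sum.

If one of them is zero, then $J$ forces a value of $\zeta$, and we move to the corresponding child. Otherwise we move to a child $\zeta=\nu$ that has at most half of the remaining leaves, and multiply $J$ by $[\hat\zeta=\nu]$. Earlier fixings stay forced by (F2). The second case occurs at most $r$ times, which bounds the width of $J$.

*The constraints.* Let $\deg p\le r$. For a fixing of $\sigma$, (F2) gives $\Lambda((\zeta-\nu)p^2)=0$. By (9), $K-\sum_i\hat x_i=\sum_b(\mathrm{sat}_b-1)$. Lemma 6 with $f=J\hat p^2$ therefore gives (7) for (A2).

Consider an inequality (6). Let $v=i$ if $i\in M$, and otherwise let $v$ be the neighbor of $i$ on $P$. Define $v'$ from $j$ in the same way. Then $\hat y_{ij}\le\max\{\hat x_v,\hat x_{v'}\}$ by (9).

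Root $T$ at $v$, and let $h^+$ denote the parent of $h$. Let $Q$ consist of the nodes other than $v$ on the path from $v$ to $v'$ in $T$. Since $\sum_{h\in Q}(x_h-x_{h^+})=x_{v'}-x_v$, the slack of (6) equals

$$
\begin{aligned}
&\big(x_v+x_{v'}(1-x_v)-y_{ij}\big)
+\sum_{h\in Q}\big(x_h(1-x_{h^+})-(1-x_v)(x_h-x_{h^+})\big)\\
&\qquad+\sum_{h\in V(P)\setminus(Q\cup\{v\})}x_h(1-x_{h^+}).
\end{aligned}
$$

After substitution, each summand is nonnegative and has width at most $6q$. Applying (F1) to its product with $J$ proves (7) for (A4). The slack of (3) has only the additional summands $x_hx_{h^+}$, so the same argument applies to it.

*The objective.* Write $\Psi_J(f)=\Psi(Jf)/\Psi(J)$. For each $a\in I$, the numbers $\Psi_J([u_a=\alpha])$, $\alpha\in\mathbb F$, form a probability distribution. The function $1-z_w$ is at most the number of true entries of $L_w$, so (F1) gives

$$
\sum_{w\in W}\Psi_J(1-z_w)\le\sum_{w\in W}\ \sum_{(a,\alpha)\in L_w}\Psi_J([u_a=\alpha]).
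$$

The right-hand side is the expected number of true entries when the unknowns are drawn independently from these distributions. By Lemma 7(b), it is at most $2t|W|/q\le\varepsilon|W|/4$. Using (F1) again,

$$
\sum_{i<j}\Lambda(y_{ij})\ \ge\ \binom{|W|}2-(|W|-1)\sum_{w\in W}\Psi_J(1-z_w)\ \ge\ \Big(1-\frac\varepsilon2\Big)\binom{|W|}2 .
$$

Finally, $\binom{|W|}2\ge\binom N2-2m(N-1)\ge(1-\varepsilon/2)\binom N2$. □

### 4.2 Valid inequalities

It remains to handle (A1) and (A3), for which we have no explicit description. We choose a substitution that is *linear* in $z$. Every inequality in (A1) will then reduce to a combination of bounds and of the inequalities $z_w\le z_v$.

For $\xi\in\mathbb R^{M\cup W}$, define $\pi(\xi)=(x,y)$ by

$$
x_v=\xi_v\ \ (v\in M),\qquad y_{vi}=\xi_v\ \ (v\in M,\ vi\in E),\qquad y_{ww'}=\xi_w\ \ (w<w'\text{ in }W),
$$

with all other coordinates equal to zero. Let $Z$ be the set of binary solutions of

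$$
0\le\xi\le1,\qquad\xi_w\le\xi_v\quad(v\in M,\ w\in W,\ vw\in E).\tag{10}
$$

Every edge has exactly one endpoint in $M$, and every path from $w\in W$ to another node contains a neighbor of $w$. Hence $\pi(Z)\subseteq\mathcal B$. Also, (10) describes the convex hull of $Z$: a solution $\xi$ is the expectation of the vector $([\xi_i\ge\tau])_i\in Z$, for $\tau$ uniform in $(0,1]$.

We use the substitution $(\hat x,\hat y)=\pi(z)$.

**Lemma 9** *If an event $H$ has width at most $12rq$ and $\Psi(H)>0$, then some point of $\mathcal F$ satisfies all fixings forced by $H$.*

*Proof.* For each block $b$, the numbers $\Psi(H(1-z_v))$, $v\in M_b$, are nonnegative. By (9) and Lemma 6, they sum to $\Psi(H)$. Choose one $v\in M_b$ for which the number is positive. Set $\xi_v=0$ for the $k$ chosen nodes, and $\xi_v=1$ for the other $K$ nodes of $M$. For $w\in W$, set $\xi_w=1$ if $\Psi(H(1-z_w))=0$, and $\xi_w=0$ otherwise.

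If $\xi_w=1$ and $vw\in E$, then (9) and (F1) give $\Psi(H(1-z_v))=0$, so $\xi_v=1$. Thus $\xi\in Z$ and $\pi(\xi)\in\mathcal F$.

Every coordinate of $\pi(z)$ is zero or some $z_i$. It therefore suffices to check that $\Psi(H[z_i\ne\nu])=0$ implies $\xi_i=\nu$. For $i\in W$ this follows from the definition of $\xi_i$ and from $\Psi(H)>0$. For $i\in M$ and $\nu=1$, node $i$ cannot have been chosen. For $i\in M$ and $\nu=0$, it is the only node of its block that could be chosen. □

*Proof of Proposition 2.* Given a scheme, take $\sigma,J,\Lambda$ from Lemma 8, and let $\deg p\le r$.

Let $g$ be of type (A1). Let $g_0$ be the affine function that counts the violated fixings of $\sigma$. For a sufficiently large $\gamma$, the function $g+\gamma g_0$ is nonnegative on the finite set $\mathcal B$. Its composition with $\pi$ is then nonnegative on the polytope (10). By Farkas' lemma, $\hat g+\gamma\hat g_0$ is a nonnegative combination of the functions

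$$
1,\qquad z_i,\qquad1-z_i,\qquad z_v-z_w\quad(v\in M,\ w\in W,\ vw\in E).
$$

Each is nonnegative and has width at most $2q$. Thus $\Lambda((g+\gamma g_0)p^2)\ge0$ by (F1). Since $\Lambda(g_0p^2)=0$ by Lemma 8, we obtain $\Lambda(gp^2)\ge0$.

Now let $g$ be of type (A3), in the variables $\zeta_1,\dots,\zeta_\ell$, where $\ell\le r+4\le5r$. For $\nu\in\{0,1\}^\ell$, let $H_\nu=J\prod_j[\hat\zeta_j=\nu_j]$. This event has width at most $12rq$, and

$$
\Psi(J\hat g\hat p^2)=\sum_\nu g(\nu)\,\Psi(H_\nu\hat p^2).
$$

If $\Psi(H_\nu)=0$, the corresponding term vanishes by (F2). Otherwise we apply Lemma 9. The event $H_\nu$ forces $\zeta_j=\nu_j$ for all $j$ and, by (F2), all fixings of $\sigma$. Some point of $\mathcal F_\sigma$ therefore takes the values $\nu$, so $g(\nu)\ge0$. The term is nonnegative by (F1).

Hence $\Lambda$ is feasible for the level-$r$ relaxation of $\sigma$, and its value is at least $(1-\varepsilon)\binom N2$. □

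### 4.3 Exact connectivity variables

Model (1)–(5) allows $y_{ij}=0$ for a disconnected nonadjacent pair, and the map $\pi$ uses this freedom. One might hope to close the gap with inequalities that restrict it, such as the triangle inequalities $y_{ij}\le y_{ih}+y_{hj}$ of [3].

Let $\mathcal E\subseteq\mathcal F$ consist of the points in which $y_{ij}=1$ for *every* disconnected pair. Replace (A1) and (A3) by:

- **(A1′)** the slacks of (3), and $\pm(\zeta-\nu)$ for each fixing of $\sigma$;
- **(A3′)** every polynomial in at most $r+4$ variables that is nonnegative on $\mathcal E$.

The family (A3′) contains the slacks of the triangle inequalities.

**Proposition 10** *Proposition 2 also holds when the admissible polynomials are (A1′), (A2), (A3′) and (A4).*

*Proof.* Use the same instance and the substitution with $\hat y_{ij}=\max\{z_i,z_j\}$. By Lemma 8, only (A3′) needs to be checked. Let $g$ be of this type, and let $V'$ be the set of at most $10r$ nodes that index its variables. Let $I'$ consist of the unknowns in the sets $A_v$ and lists $L_w$ of these nodes. Then $|I'|\le10rq$.

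For $\tau\in\mathbb F^{I'}$, let $H_\tau$ be the event that $u$ agrees with $\tau$. We have $\hat g=\sum_\tau\hat g(\tau)H_\tau$. By (F1) and (F2), it suffices to show that $\hat g(\tau)\ge0$ whenever $\Psi(H_\tau)>0$.

For such a $\tau$, each block has a node $v$ with $\Psi(H_\tau(1-z_v))>0$. No literal of $A_v$ then contradicts $\tau$. Keep one such node per block and delete the other $K$ nodes of $M$.

A node $v\in V'\cap M$ is kept exactly when $z_v(\tau)=0$, since $\tau$ assigns all unknowns of its block. If $w\in V'\cap W$ has a kept neighbor, then an entry of $L_w$ is true under $\tau$. Conversely, the unknown of a true entry occurs in a block by Lemma 7(c), and the kept node of that block is adjacent to $w$.

Thus a node $i\in V'$ lies in the component containing $R$ if $z_i(\tau)=0$, and is deleted or isolated otherwise. It follows that $\hat g(\tau)$ is the value of $g$ at a point of $\mathcal E$, and so is nonnegative. □

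## 5 Approximation algorithms

We now consider algorithms that need not be based on relaxations. The first result combines the partitioning technique of [14] with the idea of guessing terminals on both sides of a separator [11].

**Proposition 11** *For $1\le r\le N$, a solution of value at least $r\,\mathrm{OPT}/(8N)$ can be found in time $4^rN^{O(1)}$. In particular, the CNP has a polynomial-time $O(N/\log N)$-approximation.*

*Proof.* Split $V$ into $s\le2N/r$ groups of at most $r$ nodes. Consider all pairs of disjoint nonempty sets $A',B'$, each contained in a group. For each pair, use a maximum flow computation to find a smallest node set meeting all $A'$–$B'$ paths; this set may contain endpoints. Return the best of these sets that has size at most $K$.

A deletion set partitions $V$ into *classes*, namely the remaining components and the deleted singletons. Assigning the classes of an optimal solution to two sides at random shows that some such bipartition $(A,B)$ has $|A||B|\ge\mathrm{OPT}/2$. Both sides have at least $\mathrm{OPT}/(2N)$ nodes. The algorithm therefore considers sets $A'\subseteq A$ and $B'\subseteq B$, each of size at least $\mathrm{OPT}/(2Ns)$, and the set it computes for them has size at most $K$.

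For this set, the union of the classes that meet $A'$ is disjoint from $B'$. Either this union or its complement has at least $N/2$ nodes. Hence at least $\mathrm{OPT}/(4s)$ pairs are disconnected. □

The *Almost-Exponential Time Hypothesis* states that there is no $\gamma>0$ for which 3SAT on $n$ variables can be solved in time $O(2^{n^{1-\gamma}})$. It implies the same statement with the number of clauses in place of $n$ [17, Hypothesis 3 and Lemma 4]. We use two further known results, both unconditional.

**(R1)** (Dinur [10]; Manurangsi [17, Theorems 6 and 7].) There are a constant $\delta>0$ and a polynomial-time map from 3SAT formulas with $c$ clauses to equisatisfiable formulas with $n\le c(\log c)^{O(1)}$ variables, with the following property. For large $n$, put $\ell=\lceil n^{3/4}\log n\rceil$ and $\kappa=\binom n\ell$. One can build a graph $G_0$ with $\kappa2^\ell$ nodes, in time polynomial in this number. If the formula is satisfiable, $G_0$ has a $\kappa$-clique. Otherwise any $\kappa$ nodes span at most $2^{-\delta\log^4n}\binom\kappa2$ edges.

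**(R2)** (Guruswami, Umans and Vadhan [13].) For positive integers $a$ and $L\ge4a$, there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^L\times\{1,\dots,\Delta\}\to\{0,1\}^{2a}$, with $\Delta\le L^{O(1)}$, that has the following property. For every set $Y$ of at least $2^{4a}$ strings, the image of a uniform element of $Y\times\{1,\dots,\Delta\}$ is within total variation distance $1/4$ of uniform.

**Proposition 12** *Assume the Almost-Exponential Time Hypothesis and let $0<\varepsilon<1/4$. No deterministic polynomial-time algorithm approximates the maximum number of disconnected pairs within a factor $N/2^{(\log N)^{3/4+\varepsilon}}$, even on bipartite graphs.*

*Proof.* Choose $0<\eta<1/4$ with $(1-\eta)(3/4+\varepsilon)>3/4$, and apply (R1) to a given formula. We may assume that $n$ is large. Put $k=\binom\kappa2$. We may also assume that $G_0$ has more than $k$ edges, since otherwise a $\kappa$-clique is easy to detect.

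Add isolated nodes to $G_0$ until its node set $\Omega$ has size $2^a$, the next power of two, and identify $\Omega$ with a field. Then $a=O(n^{3/4}\log^2n)$. Let $M$ be the edge set of $G_0$, and let $A_v$ consist of the two endpoints of $v$.

Apply (R2) with $L=\lceil n^{1-\eta}\rceil\ge4a$, reading the outputs as pairs in $\Omega^2$. Choose a set $\Theta\subseteq\Omega$ of size $\lfloor|\Omega|/(2\Delta\kappa)\rfloor$. Since $|\Omega|/\kappa\ge2^\ell\ge2\Delta$, this size is at least $|\Omega|/(4\Delta\kappa)$.

Let $W=\{0,1\}^L\times\Omega$. The list of $(s,\gamma)\in W$ has the entries

$$
\gamma+\alpha+\beta\theta,\qquad\theta\in\Theta,\quad(\alpha,\beta)=\mathrm{Ext}(s,j),\quad j=1,\dots,\Delta.
$$

Take the associated instance of Section 3.1. It has $|W|\ge N/2$ and $n^{1-\eta}\le\log N=O(n^{1-\eta})$.

Suppose that the formula is satisfiable, and let $M'$ be the edge set of a $\kappa$-clique. For uniform $\gamma$, each entry is uniform in $\Omega$. The fraction of lists that meet the clique is therefore at most $\Delta|\Theta|\kappa/|\Omega|\le1/2$. Lemma 4 gives $\mathrm{OPT}\ge N^2/16$.

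Suppose that the formula is unsatisfiable. Let $U$ be the set of endpoints of any $k$ edges, so that $|U|\ge\kappa$. A random $\kappa$-element subset of $U$ spans at least $k\kappa^2/(2|U|^2)$ edges on average. By (R1) and $\Delta\le n^{O(1)}$, this implies $|U|\ge8\Delta\kappa$.

Fix $\gamma$. For uniform $(\alpha,\beta)$, the points $\gamma+\alpha+\beta\theta$, $\theta\in\Theta$, are uniform and pairwise independent, and on average at least two lie in $U$. By Chebyshev's inequality, they all avoid $U$ for at most half of the pairs $(\alpha,\beta)$. By (R2), fewer than $2^{4a}$ strings $s$ produce only such pairs. Thus at most $|\Omega|^5$ lists avoid $U$, and Lemma 4 gives $\mathrm{OPT}\le2|\Omega|^5N$.

The ratio between the two cases is at least $N/(32\cdot2^{5a})$. By the choice of $\eta$, this exceeds $N/2^{(\log N)^{3/4+\varepsilon}}$ for large $n$. An algorithm as in the statement would therefore decide the original formula in time $c^{O(1)}+2^{O(n^{1-\eta})}=O(2^{c^{1-\eta/2}})$, contrary to the hypothesis. □

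We have not optimized the exponent 14, and the constants make Proposition 2 an asymptotic statement. Two questions remain open: the exact logarithmic factor in Corollary 3, and whether a comparable lower bound holds for branching on general disjunctions.

## Appendix

## A Random linear constraints

The arguments below follow [12, 19, 21] and [6]. We give them in full because we need the parameters (8) uniformly in $r$ and $q$.

### A.1 Proof of Lemma 5

Choose all unknowns $a(b,j)\in I_j$ and all shifts independently and uniformly.

(a) Fix $\ell\le40D$ blocks, so that $\ell/n\le800q^{-8}$. Reveal their $d\ell$ unknowns one at a time. Each repeats an earlier one with conditional probability at most $\ell/n$. A violation requires at least $h=\lceil7\ell/5\rceil$ repetitions. For large $q$, this has probability at most

$$
\binom{d\ell}h\Big(\frac\ell n\Big)^h\le\Big(\frac{2d\ell}n\Big)^{7\ell/5}.
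$$

There are at most $(eq^3n/\ell)^\ell$ choices of the blocks. The probability of a violation with $\ell$ blocks is thus at most

$$
\Big(eq^3(2d)^{7/5}(\ell/n)^{2/5}\Big)^\ell\le\Big(e\,800^{2/5}(2d)^{7/5}q^{-1/5}\Big)^\ell\le4^{-\ell},
$$

provided that $q_0$ is large enough. The sum over $\ell\ge1$ is at most $1/3$.

(b) Fix $U\subseteq\Omega$ with $|U|\le|\Omega|/4$. For fixed $v$, the literals of $A_v$ are independent and uniform in the sets $I_j\times\mathbb F$. By the inequality of arithmetic and geometric means, $A_v\subseteq U$ has probability at most $4^{-d}=q^{-10}$. A block therefore contains such a $v$ with probability at most $q^{-8}$, independently of the other blocks.

Any $k$ elements of $M$ come from at least $k/q^2=nq$ blocks, and there are at most $2^{dnq}=q^{5nq}$ sets $U$. Hence (b) fails with probability at most

$$
q^{5nq}\binom k{nq}q^{-8nq}\le(e/q)^{nq}<1/3 .
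$$

Both properties thus hold with positive probability. □

### A.2 Proof of Lemma 6

Let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be the trace. For $\lambda\in\mathbb F^I$, put $\chi_\lambda(u)=(-1)^{\mathrm{Tr}(\lambda\cdot u)}$, and let $|\lambda|$ be the number of nonzero coordinates of $\lambda$. The characters $\chi_\lambda$ form a basis of the real functions on $\mathbb F^I$, and those with $|\lambda|\le D$ span $\mathcal A_D$.

Any two coordinates of a word of $\mathcal C$ can be prescribed arbitrarily. Every nonzero word of $\mathcal C^\perp$ therefore has at least three nonzero entries.

A *combination* is a tuple $\mu=(\mu_b)_b$ of words of $\mathcal C^\perp$, one for each block. Let $\|\mu\|$ be the number of its nonzero words. Define $\partial\mu\in\mathbb F^I$ and a sign by

$$
(\partial\mu)_a=\sum_{(b,j):\,a(b,j)=a}\mu_{bj},\qquad\mathrm{sg}(\mu)=(-1)^{\mathrm{Tr}(\sum_b\mu_b\cdot s_b)}.
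$$

The map $\partial$ is additive, and $\mathrm{sg}(\mu+\mu')=\mathrm{sg}(\mu)\,\mathrm{sg}(\mu')$.

Suppose that $\|\mu\|=\ell\le40D$, and consider the $\ell$ blocks with nonzero words. An unknown that occurs in $h\ge2$ of them accounts for $h-1\ge h/2$ repetitions. By Lemma 5(a), at most $14\ell/5$ positions in these blocks hold such a shared unknown. There are at least $3\ell$ nonzero entries, and those at unshared unknowns survive in $\partial\mu$. Hence

$$
|\partial\mu|\ge\|\mu\|/5\qquad\text{whenever }\|\mu\|\le40D.\tag{11}
$$

Call $\lambda$ *derivable* if $\lambda=\partial\mu$ for some $\mu$ with $\|\mu\|\le20D$. By (11), this $\mu$ is unique and satisfies $\|\mu\|\le5|\lambda|$. Set $\Psi(\chi_\lambda)=\mathrm{sg}(\mu)$ in this case, and $\Psi(\chi_\lambda)=0$ otherwise. Then $\Psi(1)=1$.

Among the vectors with at most $D$ nonzero coordinates, write $\lambda\sim\lambda'$ if $\lambda+\lambda'$ is derivable. The corresponding combination has at most $10D$ nonzero words, so the sum of two such combinations has at most $20D$. Since $\mathbb F$ has characteristic 2, it follows that $\sim$ is an equivalence relation. For $\lambda,\lambda'$ in the class of $\lambda_0$, we also obtain

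$$
\Psi(\chi_\lambda\chi_{\lambda'})=\Psi(\chi_{\lambda+\lambda_0})\,\Psi(\chi_{\lambda'+\lambda_0}).
$$

For vectors in different classes, the left-hand side is zero. The matrix $(\Psi(\chi_\lambda\chi_{\lambda'}))$ is therefore a direct sum of positive semidefinite matrices of rank one. This proves $\Psi(f^2)\ge0$ for $f\in\mathcal A_D$.

Finally, regard each $\eta\in\mathcal C^\perp$ as a combination supported on block $b$. Orthogonality of characters gives

$$
\mathrm{sat}_b=\frac1{|\mathcal C^\perp|}\sum_{\eta\in\mathcal C^\perp}\mathrm{sg}(\eta)\,\chi_{\partial\eta}.
$$

Let $|\lambda|\le D$, so that $|\lambda+\partial\eta|\le2D$. If one of $\lambda$ and $\lambda+\partial\eta$ is derivable through $\mu$, then $\|\mu\|\le10D$, and the other is derivable through $\mu+\eta$. In all cases, $\mathrm{sg}(\eta)\Psi(\chi_{\lambda+\partial\eta})=\Psi(\chi_\lambda)$. Averaging over $\eta$ gives $\Psi(\chi_\lambda\,\mathrm{sat}_b)=\Psi(\chi_\lambda)$, and the lemma follows by linearity. □
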